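\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{Convex domains and homoeoids\\ in mass transportation with LQ costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hindawi, Pomet and Rifford proved that convexity of the target makes the optimal transport map continuous for every controllable linear quadratic (LQ) system. We show that this hypothesis can hardly be weakened, even for a single pair of measures. Fix two measures with densities bounded from below and above on bounded connected $C^2$ domains of $\R^n$, $n\ge2$. If the target is not convex and has connected boundary, then the optimal map is discontinuous for a non-empty open set of controllable systems. The same holds for the uniform measure on any non-convex target other than a homoeoid, the region between two concentric homothetic ellipsoids. For $n\geq 3$ and densities continuous up to the boundary, the optimal map is a homeomorphism for all controllable systems if and only if both domains are convex, or both measures are affine images of one radial measure on a spherical shell.
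\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures on $\R^n$ and let $c$ be a cost function on $\R^n\times\R^n$. Monge's problem asks for a map $T$ with $T_\sharp\mu_0=\mu_1$ which makes
$$
\int_{\R^n}c(x,T(x))\,d\mu_0(x)
$$
as small as possible. Such a map is called \emph{optimal}. For $c(x,y)=|x-y|^2$ and an absolutely continuous source, Brenier \cite{brenier} identified it as the gradient of a convex function. Caffarelli \cite{caffarelli} proved that it is continuous if the densities are bounded from below and above and the target is convex. He also found a connected non-convex target for which it is not.

Hindawi, Pomet and Rifford \cite{hpr} carried these theorems over to linear control systems
\begin{equation}\label{system}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with the cost
\begin{equation}\label{cost}
c(x,y)=\inf\left\{\frac12\int_0^1\bigl(\langle x(t),Wx(t)\rangle+\langle u(t),Uu(t)\rangle\bigr)dt\ \Big|\ x(0)=x,\ x(1)=y\right\}.
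\end{equation}
Here $W\geq0$ and $U>0$ are symmetric, and the infimum runs over the trajectories of (\ref{system}). We call $(A,B,W,U)$ an \emph{LQ system} if the pair $(A,B)$ is controllable. In their result a single hypothesis, the convexity of the target, gives continuity for all LQ systems at once. The recent extension to indefinite $W$ by Rizzi and Schiavoni Piazza \cite{rs} makes the same hypothesis.

We ask whether any other pair of measures has continuous optimal maps for all LQ systems. There is one family of examples: if both measures are affine images of the same radial measure on a spherical shell, then all the optimal maps are affine. We prove three converse statements, for densities bounded from below and above on bounded connected $C^2$ domains. A non-convex target with connected boundary is never an example, whatever the source and the densities. A uniform non-convex target can only be an example if it is an affine image of a shell. Finally, for $n\ge3$ and densities continuous up to the boundary, the family above contains all the non-convex examples in which the maps are homeomorphisms.

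Ma, Trudinger and Wang \cite{mtw} proved that convexity is necessary in a different sense: given a non-convex target, they construct densities for which the optimal map is discontinuous. For given densities and a given cost, convexity is not necessary (see \cite{clw} and \cite[Example 4.2]{mr}). Criteria for discontinuity with given densities were found by Chodosh, Jain, Lindsey, Panchev and Rubinstein \cite{cjlpr} and by Rakshit and Sen \cite{rsen}, for uniform measures in the plane and a convex source. Here both measures are given, the source need not be convex, and only the finitely many coefficients of the system vary. To our knowledge this question has not been studied. Its difficulty is that the holes and dents of the source may absorb those of the target. We use systems whose optimal maps are close to a Knothe--Rosenblatt map, a degeneration due to Carlier, Galichon and Santambrogio \cite{cgs}. They impose a constraint on the way lines cut the two measures, which we solve by integral geometry.

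Section \ref{RESULTS} contains the statements. The constraint on lines is derived in Section \ref{PRE}, and the two theorems are proved in Sections \ref{PROOF1} and \ref{PROOF2}. Examples follow in Section \ref{EXAMPLES}. Section \ref{COMMENTS} discusses related results in convex geometry and the cases left open.

\section{Main results}\label{RESULTS}

\subsection{Preliminaries on LQ costs}

We write $M^*$ for the transpose of $M$, and $GL_n^+$ for the set of $n\times n$ matrices with positive determinant. By \cite{hpr}, the cost of an LQ system has the form
$$
c(x,y)=\tfrac12\langle x,Dx\rangle-\langle x,Ey\rangle+\tfrac12\langle y,Fy\rangle,
$$
where $E$ is invertible and
\begin{equation}\label{block}
E^{-1}\ \text{ is the upper right block of }\ \exp\begin{pmatrix}A&BU^{-1}B^*\\ W&-A^*\end{pmatrix}.
\end{equation}
Only $E$ matters for the transport problem. Given compactly supported absolutely continuous measures $\mu_0,\mu_1$ and an invertible $E$, let $T_E$ be the optimal map for the cost $-\langle x,Ey\rangle$. It induces the only optimal plan. It is the only transport map such that $ET_E=\nabla\varphi$ almost everywhere for a convex function $\varphi:\R^n\to\R$. It has an almost everywhere inverse, namely the optimal map from $\mu_1$ to $\mu_0$ for the matrix $E^*$.

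If $L_0,L_1$ are invertible affine maps with linear parts $\vec L_0,\vec L_1$, the optimal map from $(L_0)_\sharp\mu_0$ to $(L_1)_\sharp\mu_1$ for the matrix $E$ is
\begin{equation}\label{affine}
L_1\circ T_{\vec L_0^{*}E\vec L_1}\circ L_0^{-1}.
\end{equation}

\begin{proposition}\label{realize}
Every $E\in GL_n^+$ comes from an LQ system with $B=I_n$ and $W=0$.
\end{proposition}

\begin{proof}
By polar decomposition, $E^{-1}=e^JM$ with $J$ skew-symmetric and $M$ symmetric positive definite. Take $A=\lambda I_n+J$. The block in (\ref{block}) is then
\begin{equation}\label{gram}
\frac{e^\lambda}{2\lambda}\,e^J\,\Phi_\lambda(BU^{-1}B^*),\qquad
\Phi_\lambda(X):=2\lambda\int_0^1e^{-2\lambda t}e^{-tJ}Xe^{tJ}\,dt .
\end{equation}
As $\lambda\to+\infty$, the operator $\Phi_\lambda$ on symmetric matrices tends to the identity. For large $\lambda$ it is therefore invertible, and $\Phi_\lambda^{-1}(M)$ is positive definite. Set $U^{-1}=2\lambda e^{-\lambda}\Phi_\lambda^{-1}(M)$.
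\end{proof}

\subsection{Continuous optimal maps}

From now on $n\geq2$. A \emph{domain} is a bounded connected open subset of $\R^n$ with $C^2$ boundary. A probability measure is \emph{admissible} on a domain $\Omega$ if it has a Borel density which vanishes outside $\Omega$ and lies between two positive constants on $\Omega$. A \emph{spherical shell} is a set $\{r<|x|<1\}$ with $0<r<1$. A \emph{homoeoid} of ratio $r$ is its image by an invertible affine map.

The measures $\mu_0,\mu_1$ are always admissible on domains $\Omega_0,\Omega_1$. We say that $T_E$ is \emph{continuous} if it agrees almost everywhere with a continuous map on the open set $\Omega_0$. Thus all our discontinuities are interior ones.

\begin{theorem}\label{THM1}
Let $\mu_0,\mu_1$ be admissible on $\Omega_0,\Omega_1$, and assume that $T_E$ is continuous for all $E$ in a dense subset of $GL_n^+$. Then:
\begin{itemize}
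\item[(i)] $\Omega_1=C\setminus N$, where $C$ is open and convex and $N\subset C$ is compact, possibly empty. In particular, if $\partial\Omega_1$ is connected, then $\Omega_1$ is convex.
\item[(ii)] If $\mu_1$ is the uniform measure on $\Omega_1$, then $\Omega_1$ is convex or a homoeoid.
\end{itemize}
\end{theorem}

The matrix $E$ depends continuously on the system, by (\ref{block}). In view of Proposition \ref{realize}, a target which violates (i) or (ii) thus has the following property. \emph{For every admissible source, there is a non-empty open set of LQ systems with $m=n$ whose optimal maps are discontinuous.} Both alternatives of (ii) occur, by the next theorem.

\subsection{Homeomorphic optimal maps}

\begin{theorem}\label{THM2}
Let $\mu_0,\mu_1$ be admissible on $\Omega_0,\Omega_1$. Assume either that $n\geq3$ and the densities extend continuously to $\overline\Omega_0$ and $\overline\Omega_1$, or that $n=2$ and both measures are uniform. The following are equivalent.
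\begin{itemize}
\item[(a)] For every LQ system, the optimal map is a homeomorphism from $\Omega_0$ onto $\Omega_1$.
\item[(b)] For all $E$ in a dense subset of $GL_n^+$, both $T_E$ and its almost everywhere inverse are continuous.
\item[(c)] Either $\Omega_0$ and $\Omega_1$ are both convex, or $\mu_0$ and $\mu_1$ are affine images of the same rotation invariant measure on a spherical shell.
\end{itemize}
In the second case of (c), all the optimal maps are affine.
\end{theorem}

When $\mu_0=\mu_1$, the inverse of $T_E$ is $T_{E^*}$. This gives the following consequence.

\begin{corollary}\label{self}
Let $\mu_0=\mu_1=\mu$ satisfy the assumptions of Theorem \ref{THM2}. The optimal map from $\mu$ to itself is continuous for every LQ system if and only if $\mu$ has convex support or is an affine image of a rotation invariant measure on a spherical shell.
\end{corollary}

\section{Preliminaries on triangular transport maps}\label{PRE}

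Let $\mu$ be admissible on $\Omega$, with density $f$. A \emph{frame} is a positively oriented orthonormal basis $\Theta=(e_1,\dots,e_n)$. For $1\le k\le n$, let $H_k(x)=x+\mathrm{Span}(e_k,\dots,e_n)$. If $H_k(x)$ meets $\Omega$, set
\begin{equation}\label{rosen}
s_k(x)=\frac{\int_{H_k(x)\cap\{z\,|\,\langle z-x,e_k\rangle<0\}}f}{\int_{H_k(x)}f},
\end{equation}
with integrals taken for the Lebesgue measure of $H_k(x)$. This number depends only on the first $k$ coordinates of $x$ in the frame.

In particular $s=(s_1,\dots,s_{n-1})$ is a function of the oriented line $\ell=H_n(x)$. It is injective on the lines of direction $e_n$ which meet $\Omega$, because $\Omega$ is open and $f>0$ on $\Omega$. It sends the projection of $\mu$ along $e_n$ to the Lebesgue measure on $(0,1)^{n-1}$; this is the Rosenblatt transformation \cite{rosenblatt}. Hence almost every $s\in(0,1)^{n-1}$ corresponds to a unique line $\ell_\Theta(s)$ meeting $\Omega$.

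We call $s_n(x)$ the \emph{level} of $x$ on $\ell$. It is the fraction of $\int_\ell f$ which lies before $x$. The set of \emph{gap levels} of $\ell$ is
$$
\Gamma(\ell)=\bigl\{s_n(x)\ \big|\ x\in\ell\setminus\overline\Omega\bigr\}\cap(0,1).
$$
It depends only on $f$ and on the oriented line. By Sard's theorem, almost every line of a given direction is transverse to $\partial\Omega$. For such a line, $\Gamma(\ell)$ is finite, and every other number in $(0,1)$ is the level of a point of $\ell\cap\Omega$. We write $\Gamma^\mu_\Theta(s)=\Gamma(\ell_\Theta(s))$.

\begin{lemma}\label{gaps}
Assume that $T_E$ is continuous for all $E$ in a dense subset of $GL_n^+$. Then for any two frames $\Theta_0,\Theta_1$,
$$
\Gamma^{\mu_1}_{\Theta_1}(s)\subset\Gamma^{\mu_0}_{\Theta_0}(s)\qquad\text{for a.e. }s\in(0,1)^{n-1}.
$$
\end{lemma}

\begin{proof}
By (\ref{affine}), applied with two rotations, we may assume that both frames are the canonical basis. Write $x=(x',x_n)$ and identify a vertical line with its foot $x'$. Let $\rho_i$ be the projection of $\mu_i$ on $\R^{n-1}$, and let $\Gamma_i(x')$ be the set of gap levels for $\mu_i$.

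\emph{Step 1.} Let $E'$ be a positive diagonal matrix of size $n-1$, and let $S=(E')^{-1}\nabla\psi$ be the corresponding optimal map from $\rho_0$ to $\rho_1$. We claim that
\begin{equation}\label{incl}
\Gamma_1(S(x'))\subset\Gamma_0(x')\qquad\text{for $\rho_0$-a.e. }x'.
\end{equation}
Choose $\varepsilon_k\downarrow0$ and $E_k=\diag(E',\varepsilon_k)+o(\varepsilon_k)$ such that $T_k=T_{E_k}$ is continuous. Define $\bar T(x)=(S(x'),h(x))$, where $h(x)$ is the least number for which $\bar T(x)$ has the same level as $x$. This map sends $\mu_0$ to $\mu_1$.

Let $\gamma_k,\bar\gamma$ be the plans induced by $T_k,\bar T$. Put $I'(\gamma)=\int\langle x',E'y'\rangle\,d\gamma$ and $I''(\gamma)=\int x_ny_n\,d\gamma$. Since $\bar\gamma$ maximizes $I'$ and $\gamma_k$ is optimal,
$$
0\le I'(\bar\gamma)-I'(\gamma_k)\le\varepsilon_k\bigl(I''(\gamma_k)-I''(\bar\gamma)\bigr)+o(\varepsilon_k).
$$
Any weak limit point $\gamma$ of $(\gamma_k)$ thus satisfies $I'(\gamma)=I'(\bar\gamma)$ and $I''(\gamma)\geq I''(\bar\gamma)$. The equality gives $y'=S(x')$ for $\gamma$-a.e.\ $(x,y)$. As $S$ is almost everywhere invertible, the law of $(x_n,y_n)$ given $x'$ couples the conditional measures of $\mu_0$ over $x'$ and of $\mu_1$ over $S(x')$. The increasing coupling is the only maximizer of $\int x_ny_n$, so the inequality gives $\gamma=\bar\gamma$. Hence $T_k\to\bar T$ in measure, and we may assume convergence almost everywhere.

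We have $E_kT_k=\nabla\varphi_k$ everywhere in $\Omega_0$, with $\varphi_k$ convex and $C^1$ in $\Omega_0$. These gradients are uniformly bounded and converge almost everywhere to $(\nabla\psi(x'),0)$. Up to additive constants, $\varphi_k(x)$ therefore converges to $\psi(x')$ locally uniformly in $\Omega_0$. Limits of subgradients are subgradients. Consequently, if $\psi$ is differentiable at $x'$, the first $n-1$ components of $T_k$ converge to $S(x')$ uniformly on compact subsets of $\Omega_0\cap(\{x'\}\times\R)$.

Fix such an $x'$. Discarding a $\rho_0$-null set, we may assume that its line is transverse to $\partial\Omega_0$, that the line over $S(x')$ meets $\Omega_1$, and that $T_k\to\bar T$ at almost every point of $\Omega_0$ over $x'$. Suppose that $g\in\Gamma_1(S(x'))\setminus\Gamma_0(x')$. Then $g$ is the level of a point $(S(x'),b)\notin\overline\Omega_1$ and of a point $(x',a)\in\Omega_0$. Choose $a_-<a<a_+$ such that $\{x'\}\times[a_-,a_+]\subset\Omega_0$ and $T_k\to\bar T$ at both ends of this segment. Comparing levels gives $h(x',a_-)<b<h(x',a_+)$. By continuity, for large $k$ the last component of $T_k$ equals $b$ at some point $x^k$ of the segment. Then $T_k(x^k)\to(S(x'),b)$, although $T_k(\Omega_0)\subset\overline\Omega_1$. This contradiction proves (\ref{incl}).

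\emph{Step 2.} Let $S_\delta$ be the map of Step 1 for $E'=\diag(1,\delta,\dots,\delta^{n-2})$. It is optimal for the cost $\sum_k\delta^{k-1}(x_k-y_k)^2$. By \cite[Section 2]{cgs}, for compactly supported absolutely continuous measures these maps converge in $L^2(\rho_0)$, as $\delta\to0$, to the Knothe--Rosenblatt map $S_0$. This is the map which matches lines having the same coordinates $s$.

All these maps send $\rho_0$ to $\rho_1$. By Lusin's theorem, $\Psi\circ S_\delta\to\Psi\circ S_0$ in measure for every measurable map $\Psi$ into a separable metric space. Take $\Psi=\Gamma_1\cup\{0,1\}$, with the Hausdorff distance. Since $\Gamma_0(x')$ is finite almost everywhere, (\ref{incl}) passes to the limit and holds for $S_0$.
\end{proof}

We shall also use two classical characterizations of ellipsoids.

\begin{lemma}\label{ellipsoid}
A convex body is an ellipsoid if all its two-dimensional orthogonal projections are ellipses, or if all its plane sections through one interior point are ellipses.
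\end{lemma}

\begin{proof}
A body is an ellipsoid exactly when its support function is the sum of a linear form and a Euclidean norm. Linearity of the odd part, and the triangle and parallelogram laws for the even part, can be checked on two-dimensional subspaces. This proves the first statement. The second follows by polarity.
\end{proof}

\section{Proof of Theorem \ref{THM1}}\label{PROOF1}

In this section $\Omega=\Omega_1$, and $f$ is the density of $\mu_1$.

Let $P$ be a two-dimensional affine plane which meets $\Omega$ and is transverse to $\partial\Omega$. The section $\omega=P\cap\Omega$ has $C^2$ boundary and finitely many components, and $\overline\omega=P\cap\overline\Omega$. Take orthonormal coordinates in $P$ and put
$$
\nu_\alpha=(\cos\alpha,\sin\alpha),\qquad\tau_\alpha=(-\sin\alpha,\cos\alpha).
$$
For $s\in(0,1)$, let $p(\alpha,s)$ be the least $p$ such that $\{\langle x,\nu_\alpha\rangle<p\}$ carries the fraction $s$ of $\int_Pf$. Let $\ell(\alpha,s)$ be the oriented line $t\mapsto p(\alpha,s)\nu_\alpha+t\tau_\alpha$. We call $P$ \emph{good} if for almost every $s$ there is a finite set $Z(s)$ such that
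\begin{equation}\label{good}
\Gamma(\ell(\alpha,s))\subset Z(s)\qquad\text{for a.e. }\alpha.
\end{equation}
This does not depend on the choice of coordinates in $P$.

\emph{In each family of parallel planes, almost every plane meeting $\Omega$ is good.} Transversality follows from Sard's theorem. For (\ref{good}), apply Lemma \ref{gaps} with a fixed $\Theta_0$ and with $\Theta_1=(e_1,\dots,e_{n-2},\nu_\alpha,\tau_\alpha)$, where $e_1,\dots,e_{n-2}$ are normal to the family. The coordinates $s_1,\dots,s_{n-2}$ label the planes and do not depend on $\alpha$. So Fubini's theorem gives (\ref{good}), with $Z(s)=\Gamma^{\mu_0}_{\Theta_0}(s_1,\dots,s_{n-2},s)$. For $n=2$ the statement means that $\R^2$ is good.

\subsection{Proof of (i)}

\begin{lemma}\label{dent}
In a good plane, $\partial(\conv\omega)\subset\partial\omega$. Consequently $\partial(\conv\omega)$ is one of the boundary curves of $\omega$, and $\conv\omega\setminus\omega$ is compact.
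\end{lemma}

\begin{proof}
Otherwise some point of $\partial(\conv\omega)$ is outside $\overline\omega$. It lies on a supporting line, between two points of $\overline\omega$. We can thus choose coordinates such that $\omega\subset\{x_1>0\}$, a disc $\{|x|<r\}$ misses $\overline\omega$, and $\overline\omega$ meets the axis $\{x_1=0\}$ on both sides of the origin.

The continuous function $p_0(\alpha)=\min_{\overline\omega}\langle\cdot,\nu_\alpha\rangle$ vanishes at $0$ and is negative for small $\alpha\ne0$. Fix $\beta\in(0,\pi/2)$ with $|p_0|<r$ on $[-\beta,\beta]$. As $s\to0$, the function $p(\cdot,s)$ tends to $p_0$ uniformly. So for small $s$,
$$
|p(\cdot,s)|<r\ \text{ on }[-\beta,\beta],\qquad p(\pm\beta,s)<0.
$$
The lines which miss $\omega$ cut off only finitely many different fractions of the mass. Only countably many lines meet $\partial\omega$ in a set of positive length. Fix a small $s$ which satisfies (\ref{good}) and is not the fraction cut off by any of these lines.

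Then $\ell(\alpha,s)$ meets $\omega$ and depends continuously on $\alpha$. By dominated convergence, so does the fraction $\theta(\alpha)$ of the length of $\ell(\alpha,s)\cap\omega$ which lies in $\{t<0\}$. On this line $x_1=p\cos\alpha-t\sin\alpha$, so $\theta(\beta)=1$ and $\theta(-\beta)=0$. For each $\eta\in(0,1)$, the set $\{0<\theta<\eta\}$ is therefore open and non-empty. On this set the point $t=0$, which lies in the disc, gives a gap level in $(0,\Lambda\eta)$, where $\Lambda=\sup_\Omega f/\inf_\Omega f$. Hence $Z(s)$ has arbitrarily small positive elements, which is absurd.
\end{proof}

Let $O$ be the unbounded component of $\R^n\setminus\overline\Omega$. Let $O'$ be the set of points of $O$ which lie on a segment with endpoints in $\Omega$. We claim that $O'$ is dense in any open ball $\mathcal B\subset O$ which it meets.

Let $z\in\mathcal B\cap[a,b]$ with $a,b\in\Omega$, and let $z'\in\mathcal B$. Take a plane through $a,b,z'$. It has good translates by arbitrarily small vectors $h$. In such a translate, $z+h\in\conv\omega$, and the segment $[z+h,z'+h]$ misses $\partial\omega$. By Lemma \ref{dent}, the point $z'+h$ belongs to $\conv\omega$ and lies between two points of $\omega$. So $z'+h\in O'$, which proves the claim.

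It follows that $\overline{O'}\cap O$ is open and closed in $O$. It is bounded, hence empty. If a point of $O$ were between two points of $\R^n\setminus O$, it would be between two points of $\partial O\subset\overline\Omega$, and a small perturbation would give a point of $O'$. So $\R^n\setminus O$ is convex. Let $C$ be its interior and let $N=C\setminus\Omega$. Near a point of $\partial C=\partial O$, one side of the hypersurface $\partial\Omega$ lies in $\Omega$ and the other in $O$. Therefore $N$ is compact, and $\partial\Omega$ is the disjoint union of $\partial C$ and $\partial N$. This proves (i). Note that $N$ has $C^2$ boundary and is the closure of its interior.

\subsection{Proof of (ii)}

Assume now that $\mu_1$ is uniform and that $N\neq\emptyset$.

\begin{lemma}\label{plane}
Let $P$ be a good plane meeting $N$, and let $K=\conv(N\cap P)$. Then $\partial K\subset N$, and the curves $\partial K$ and $P\cap\partial C$ are concentric homothetic ellipses.
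\end{lemma}

\begin{proof}
Let $\mathcal U$ be the open set of pairs $(\alpha,s)$ for which $\ell(\alpha,s)$ meets $\partial\omega$ transversally in exactly four points $t_1<t_2<t_3<t_4$. On $\mathcal U$, the functions $p$ and $t_i$ are $C^1$, and so is the unique gap level $g$. By (\ref{good}) and continuity,
\begin{equation}\label{constant}
\partial_\alpha g=0\qquad\text{on }\mathcal U.
\end{equation}
We shall use the first variation of area. If $\mathcal D$ is a bounded planar open set with $C^1$ boundary, and $\{\langle x,\nu_\alpha\rangle=p(\alpha)\}$ is a $C^1$ family of lines transverse to $\partial\mathcal D$, then
\begin{equation}\label{area}
\frac{d}{d\alpha}\bigl|\mathcal D\cap\{\langle x,\nu_\alpha\rangle<p(\alpha)\}\bigr|=\int_{\{t\,|\,p\nu_\alpha+t\tau_\alpha\in\mathcal D\}}\bigl(p'(\alpha)-t\bigr)\,dt.
\end{equation}

\emph{Step 1: tangent chords.} Let $\kappa(\alpha)=\min_K\langle\cdot,\nu_\alpha\rangle$, and let $\sigma(\alpha)$ be the fraction of $\omega$ cut off by the corresponding supporting line. For almost every $\alpha_0$, this line touches $N\cap P$ at a single point $z$, where the curvature is not zero; the latter follows from Sard's theorem for the Gauss map. Near such an $\alpha_0$ the function $\kappa$ is $C^1$, with $\kappa'(\alpha_0)=\langle z,\tau_{\alpha_0}\rangle$. The point $z$ divides the chord of $C$ into two parts, of lengths $a$ and $b$ in this order. We claim that $a=b$.

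Suppose not, and put $s_0=\sigma(\alpha_0)$. By (\ref{area}) with $\mathcal D=C\cap P$, we have $\sigma'(\alpha_0)\ne0$. All pairs $(\alpha,s)$ near $(\alpha_0,s_0)$ with $s>\sigma(\alpha)$ belong to $\mathcal U$. Take $\alpha_1$ close to $\alpha_0$, on the side where $\sigma<s_0$. By (\ref{constant}),
$$
g(\alpha_0,s_0+h)=g(\alpha_1,s_0+h)\qquad\text{for small }h>0.
$$
The right-hand side is $C^1$ at $h=0$. On the left-hand side, the two segments have lengths $a-k\sqrt h+o(\sqrt h)$ and $b-k\sqrt h+o(\sqrt h)$ for some $k>0$. Thus
$$
g(\alpha_0,s_0+h)=\frac a{a+b}+\frac{k(a-b)}{(a+b)^2}\sqrt h+o(\sqrt h),
$$
which is a contradiction.

The derivative of the Lipschitz function $\kappa$ is therefore given almost everywhere by the midpoint of the chord, which is continuous in $\alpha$. Hence $\kappa$ is $C^1$, so $K$ is strictly convex, and $\sigma$ is constant by (\ref{area}). All points of $\partial K$ are extreme, so they belong to $N$. Thus $\partial K$ is one of the boundary curves of $\omega$.

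\emph{Step 2: nearly tangent chords.} There is now $\eta>0$ such that $(\alpha,s)\in\mathcal U$ for all $\alpha$ and all $s\in(\sigma,\sigma+\eta)$. For such $s$, the level $g$ does not depend on $\alpha$. By (\ref{area}) with $\mathcal D=\omega$, the derivative $\partial_\alpha p$ is the centroid of $(t_1,t_2)\cup(t_3,t_4)$, that is,
$$
\partial_\alpha p=\frac{t_1+t_4}2+\Bigl(\frac12-g\Bigr)(t_3-t_2).
$$
By (\ref{area}) again, the area cut off from $C\cap P$ by $\ell(\alpha,s)$ has derivative $(\frac12-g)(t_3-t_2)(t_4-t_1)$. This area is periodic in $\alpha$, so $g=\frac12$. In other words,
\begin{equation}\label{equal}
t_1+t_4=t_2+t_3\qquad\text{for all $\alpha$ and all }s\in(\sigma,\sigma+\eta).
\end{equation}

\emph{Step 3: conics.} We use power sums, as in the classical proofs of the converse of Abel's theorem (see \cite{griffiths}). Fix $\alpha$, and take the coordinates $X=\langle x,\tau_\alpha\rangle$, $Y=\langle x,\nu_\alpha\rangle-\kappa(\alpha)$. The lines $Y=a+bX$ satisfy (\ref{equal}) for $(a,b)$ in a neighbourhood of the set $(0,a_0)\times\{0\}$ which corresponds to $\sigma<s<\sigma+\eta$. Let $X_1<\dots<X_4$ be the abscissas of their intersections with $\partial\omega$. Implicit differentiation gives $\partial_bX_i=X_i\,\partial_aX_i$. So the functions
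$$
\Pi_k=\tfrac1k\bigl(X_1^k-X_2^k-X_3^k+X_4^k\bigr)
$$
satisfy $\partial_a\Pi_{k+1}=\partial_b\Pi_k$. Since $\Pi_1=0$, we get $\partial_a^k\Pi_{k+1}=0$ in the sense of distributions. Thus $\Pi_{k+1}(\cdot,0)$ is a polynomial of degree less than $k$.

For $b=0$, write $X_{1,4}=\xi\mp R$ and $X_{2,3}=\xi\mp r$, with $0<r<R$. Then
$$
\Pi_2=R^2-r^2,\qquad\Pi_3=2\xi\,\Pi_2,\qquad\Pi_4=\Bigl(3\xi^2+\frac{R^2+r^2}2\Bigr)\Pi_2.
$$
Hence $R^2-r^2$ is a positive constant, $\xi$ is affine in $a$, and $r^2$ is a polynomial in $a$ of degree at most two. The quadratic polynomial $q_\alpha=(X-\xi(Y))^2-r^2(Y)$ vanishes on the arc $\partial K\cap\{Y<a_0\}$ and is constant on $P\cap\partial C\cap\{0<Y<a_0\}$.

A strictly convex arc lies on at most one conic, and the arcs of $\partial K$ for nearby angles overlap. So all the $q_\alpha$ are multiples of one polynomial $q$, and $\partial K$ is the ellipse $\{q=0\}$. Every point of $P\cap\partial C$ lies on a line $\ell(\alpha,s)$ with $s\in(\sigma,\sigma+\eta)$. Hence $q$ is locally constant, and thus constant, on $P\cap\partial C$.
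\end{proof}

Every plane through an interior point of $N$ is a limit of parallel good planes meeting $N$. By Lemma \ref{plane} it cuts $C$ in an ellipse. So $C$ is an ellipsoid, by Lemma \ref{ellipsoid}. In view of (\ref{affine}), we may assume that $C$ is the unit ball.

Let $r=\max_N|\cdot|$, let $|x|=r$, and let $z$ be an interior point of $N$. Take a plane through $0,x,z$, and apply Lemma \ref{plane} to good planes converging to it. In the limit, $N$ contains a circle of this plane with centre $0$ and radius in $[|z|,r]$. Letting $|z|\to r$, we find $x\in N$. So $N$ contains the sphere of radius $r$. As $\Omega$ is connected, $\Omega=\{r<|x|<1\}$. This completes the proof of Theorem \ref{THM1}.

\section{Proof of Theorem \ref{THM2}}\label{PROOF2}

Proposition \ref{realize} shows that (a) implies (b).

Assume (c). If both domains are convex, Caffarelli's theorem \cite{caffarelli} says that the convex potentials of $T_E$ and of its inverse are $C^1$ and strictly convex in $\Omega_0$ and $\Omega_1$. The two maps are then continuous and injective, hence open, so each sends its domain into the other. Their compositions equal the identity almost everywhere, hence everywhere. In the second case of (c), formula (\ref{affine}) reduces us to $\mu_0=\mu_1$ radial. Write $E=MQ$ with $M$ symmetric positive definite and $Q$ orthogonal. The map $Q^{-1}$ preserves $\mu_0$, and $EQ^{-1}x=Mx$ is the gradient of a convex function. So $T_E=Q^{-1}$. This proves (a) and the last assertion of the theorem.

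From now on we assume (b). Lemma \ref{gaps} applies in both directions, and gives
\begin{equation}\label{same}
\Gamma^{\mu_0}_{\Theta_0}=\Gamma^{\mu_1}_{\Theta_1}\quad\text{a.e., for all frames }\Theta_0,\Theta_1.
\end{equation}
By Theorem \ref{THM1}, $\Omega_i=C_i\setminus N_i$. A line has a gap level exactly when it meets the interior of $N_i$. So by (\ref{same}) the sets $N_0,N_1$ are both empty or both non-empty. In the first case both domains are convex, and we assume the second. The symbols $\mu,f,\Omega,C,N$ will refer to either of the two measures.

Let $\sigma$ be the essential infimum of $s_1$ on the set where $\Gamma^\mu_\Theta(s)\ne\emptyset$. It depends neither on the frame nor on the measure, so
\begin{equation}\label{float}
\mu\bigl(\{x\ |\ \langle x,e\rangle<\textstyle\min_N\langle\cdot,e\rangle\}\bigr)=\sigma\qquad\text{for every unit vector }e.
\end{equation}

If both measures are uniform, both domains are homoeoids by Theorem \ref{THM1}. For a homoeoid of ratio $r$, the number $\sigma$ is the fraction of $\{1<|x|<1/r\}$ which lies in $\{x_1<-1\}$. This is strictly decreasing in $r$, because the corresponding fraction of the sphere of radius $t>1$ increases strictly with $t$. So the two ratios agree and (c) holds. This settles the case $n=2$.

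Assume now that $n\geq3$ and that the densities are continuous up to the boundary.

\medskip
\noindent\emph{Step 1: there is a single convex cavity.} This is Dupin's argument for floating bodies. Let $K$ be the interior of $\conv N$. Extend $f|_\Omega$ to a positive continuous function $\tilde f$ on $\overline C$, and let $\tilde\mu\geq\mu$ be the measure with density $\tilde f$ on $C$.

Let $H$ be a supporting hyperplane of $\overline K$ with inner normal $e$, and let $z\in H\cap\overline K$. By (\ref{float}), we have $\tilde\mu(\{\langle x-z,e'\rangle<0\})\geq\sigma$ for every unit vector $e'$, with equality for $e'=e$. Differentiating at $e'=e$ gives
$$
\int_{H\cap C}(x-z)\,\tilde f(x)\,dx=0.
$$
So $z$ is determined by $H$, that is, $\overline K$ is strictly convex. Hence $\partial K\subset N$. Since $\Omega$ is connected, $\Omega=C\setminus\overline K$.

\medskip
\noindent\emph{Step 2: an everywhere version of (\ref{same}).} An affine subspace which meets $K$ meets $\partial\Omega=\partial C\cup\partial K$ in a null subset of that subspace. By dominated convergence, $s_k(x)$ is continuous in $(x,\Theta)$ wherever $H_k(x)$ meets $K$.

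Fix a frame, and let $K^k$ be the projection of $K$ on the first $k$ coordinates, for $k\le n-1$. The map $(s_1,\dots,s_k)$ is continuous and injective on $K^k$, hence a homeomorphism onto an open set. The fibres of $K^k$ over $K^{k-1}$ are intervals with continuous endpoints. Therefore the coordinates $s$ of the lines meeting $K$ fill a set
$$
\Sigma=\bigl\{s\ \big|\ a_k(s_1,\dots,s_{k-1})<s_k<b_k(s_1,\dots,s_{k-1}),\ \ 1\le k\le n-1\bigr\},
$$
where $a_k<b_k$ are continuous on the open set defined by the preceding inequalities. Each of these lines has a single gap level $G(s)$, and $G$ is continuous on $\Sigma$.

By (\ref{same}), a change of frame or of measure modifies $\Sigma$ by a null set only. By Fubini's theorem and induction on $k$, it does not modify the continuous functions $a_k,b_k$. So \emph{$\Sigma$ and $G$ are the same for all frames and for both measures.}

\medskip
\noindent\emph{Step 3: lines through the cavity are balanced.} Let $\ell$ be a line of direction $e_n$ which meets $K$. Rotating the pair $(e_{n-2},e_{n-1})$ through the angle $\pi$ changes $s_{n-1}$ continuously into $1-s_{n-1}$. So there is a frame in which $\ell$ has coordinates $s$ with $s_{n-1}=\frac12$. Replacing $(e_{n-1},e_n)$ by $(-e_{n-1},-e_n)$ then preserves $s$ and reverses $\ell$. By Step 2, $G(s)=1-G(s)$. Hence
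\begin{equation}\label{balance}
\int_\R\operatorname{sgn}(t)\,f(z+tv)\,dt=0\qquad\text{for all }z\in K,\ v\ne0.
\end{equation}

A mollification $f_\eta$ of $f$ satisfies (\ref{balance}) on the convex set of points of $K$ at distance more than $\eta$ from $\partial K$. Differentiating in $v$ gives $\nabla_z\int|t|f_\eta(z+tv)\,dt=0$ on this set. Letting $\eta\to0$, we see that $\int|t|f(z+tv)\,dt$ does not depend on $z\in K$. Now integrate over the unit vectors $v$ of a two-dimensional subspace. In polar coordinates this gives
\begin{equation}\label{planes}
\int_Pf=\int_{P'}f\qquad\text{for parallel two-dimensional planes $P,P'$ meeting }K.
\end{equation}
(For $n=3$, the passage from (\ref{balance}) to (\ref{planes}) is a case of Grangeat's formula in tomography.)

\medskip
\noindent\emph{Step 4: the cavity is an ellipsoid.} Let $V$ be a three-dimensional affine subspace meeting $K$. Identify $V$ with $\R^3$, and let $\hat f=f|_V/\int_Vf$. Fix orthonormal vectors $e_1,\dots,e_{n-3}$ normal to $V$. This fixes the coordinates $s''=(s_1,\dots,s_{n-3})$ of the lines in $V$. Let $\chi$ be the image, under the coordinate $s_{n-2}$, of the area measure on the slice of $\Sigma$ over $s''$. It has a positive density on an interval $(a,b)$.

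For a unit vector $\theta\in\R^3$, let $K_\theta$ be the projection of $K\cap V$ on $\theta^\perp$. Project the measure $\hat f\,dx$ on $\theta^\perp$, and let $\rho_\theta$ be the restriction of this projection to $K_\theta$. Given a unit vector $e\perp\theta$, use the frame with $e_{n-2}=e$ and $e_n=\theta$. By Step 2, the coordinate $s_{n-2}$ sends $\rho_\theta$ to $\chi$ and maps $K_\theta$ onto $(a,b)$. By (\ref{planes}), this coordinate is an increasing affine function of $\langle x,e\rangle$ on $K_\theta$. We have proved:
\begin{equation}\label{marginals}
\begin{array}{c}
\text{the image of $\rho_\theta$ under $\langle\cdot,e\rangle$ is the image of $\chi$ under}\\
\text{the increasing affine map from $(a,b)$ onto $\langle K_\theta,e\rangle$.}
\end{array}
\end{equation}

Normalize $\rho_\theta$ and $\chi$ to have mass one. Let $\bar x_\theta$ and $M_\theta$ be the mean and the covariance matrix of the first, and let $\bar s$ and $d^2$ be the mean and the variance of the second. By (\ref{marginals}), the support function of $K_\theta$ is
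$$
\sup_{K_\theta}\langle\cdot,e\rangle=\langle\bar x_\theta,e\rangle+\frac{b-\bar s}{d}\sqrt{\langle e,M_\theta e\rangle}.
$$
So every $K_\theta$ is an ellipse. By Lemma \ref{ellipsoid}, $K\cap V$ is an ellipsoid. As $V$ is arbitrary, the same lemma shows that $K$ is an ellipsoid.

\medskip
\noindent\emph{Step 5: the densities are radial and equal.} We need a known uniqueness property of the X-ray transform, which goes back to M.~Riesz (see \cite{im}). We recall its proof.

\smallskip
\noindent\textbf{Fact.} \emph{Let $w$ be a bounded Borel function with compact support in $\R^3$. If $w$ vanishes on the open unit ball and has integral zero on every line meeting this ball, then $w=0$ almost everywhere.}

\smallskip
Averaging over the lines through $z$ gives $\int w(x)|x-z|^{-2}dx=0$ for $|z|<1$. Since $\Delta|x|^{-2k}=2k(2k-1)|x|^{-2k-2}$, the same holds with $|x-z|^{-2k}$ for all $k\geq1$. By the Weierstrass theorem, $\int w(x)e^{-|x-z|^2}dx=0$ for $|z|<1$, and then for all $z$ by analyticity. Taking Fourier transforms proves the Fact.

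\smallskip
By (\ref{affine}), property (b) is preserved when orientation preserving affine maps are applied to $\mu_0$ and $\mu_1$ separately. So we may assume that both cavities are the unit ball. Let $V$ be a three-dimensional linear subspace. Then $\langle K_\theta,e\rangle=(-1,1)$, and by (\ref{marginals}) all one-dimensional marginals of all the measures $\rho_\theta$ coincide with one measure determined by $\chi$. A measure is determined by its one-dimensional marginals. Hence the integral of $\hat f$ on a line of $V$ meeting the ball depends only on $\chi$ and on the distance from the line to the origin. This holds for every such line, by continuity.

Apply the Fact to $\hat f-\hat f\circ Q$, where $Q$ is any rotation of $V$. It shows that $\hat f$ is radial. As $V$ is arbitrary, $f$ is radial. It follows that $s''=(\frac12,\dots,\frac12)$ for both measures, so by Step 2 they have the same $\chi$. By the Fact again, their densities are proportional on $V$. Being radial probability densities, they are equal. This proves (c) and completes the proof of Theorem \ref{THM2}.

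\section{Examples}\label{EXAMPLES}

\subsection{Systems without drift}

If $A=0$, controllability means that $X=BU^{-1}B^*$ is positive definite. By (\ref{block}),
$$
E^{-1}=\sum_{k\geq0}\frac{(XW)^kX}{(2k+1)!}
$$
is symmetric positive definite. So the optimal map from any measure to itself is the identity, and the discontinuities in Corollary \ref{self} require a drift.

No drift is needed if $\Omega_0$ is convex. Let $\Omega_1$ be any non-convex domain, and let the densities be arbitrary admissible ones. Choose coordinates in which some vertical line, and hence an open set of vertical lines, has a gap level for $\mu_1$. For $\dot x=u$, $W=0$ and $U=\diag(1,\dots,1,\varepsilon)$ we have $E=U$. The source has no gap levels, so Step 1 of the proof of Lemma \ref{gaps} shows that the optimal map is discontinuous for all small $\varepsilon>0$.

\subsection{Planar systems with one input}

Let $n=2$, let $J$ be the rotation by $\pi/2$, and fix $\theta\in\R$, $\gamma>0$ and $b\in\R^2\setminus\{0\}$. Take
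$$
A=\lambda(I_2+\gamma J),\qquad B=b,\qquad W=0,\qquad U=\frac{e^\lambda}{2\lambda},
$$
and let $\lambda\to+\infty$ with $\lambda\gamma\in\theta+2\pi\mathbb Z$. By (\ref{gram}),
$$
E^{-1}\longrightarrow e^{\theta J}\int_0^\infty2e^{-2t}e^{-t\gamma J}bb^*e^{t\gamma J}\,dt.
$$
The integral has eigenvalues $\frac12|b|^2\bigl(1\pm(1+\gamma^2)^{-1/2}\bigr)$, and its axes turn with $b$. So these systems give a dense subset of $GL_2^+$. In the plane, the discontinuities of Theorem \ref{THM1} are therefore already produced by an unstable oscillator with a scalar control.

\subsection{Two spherical shells}

Let $\mu_i$ be uniform on $\{r_i<|x|<1\}$, with $r_0<r_1$. For the Euclidean cost, the optimal map is a radial analytic diffeomorphism. However, the numbers $\sigma_i$ defined by (\ref{float}) satisfy $\sigma_1<\sigma_0$, whereas the conclusion of Lemma \ref{gaps} would give $\sigma_1\geq\sigma_0$. So the optimal map is discontinuous for a non-empty open set of LQ systems, however close $r_0$ and $r_1$ are.

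\section{Final comments}\label{COMMENTS}

For a uniform homoeoid, identity (\ref{balance}) is the observation from which Newton deduced that there is no gravity in the cavity; see \cite{kl} for this theorem and its converses. The last part of the proof of Theorem \ref{THM1}(ii) is close to known characterizations of ellipsoids by chords or sections. Among these are Olovjanishnikov's theorem on nested convex bodies (see \cite{gjmv}) and the constant area property studied in \cite{at}. In our setting the convexity of the two boundaries and the conditions on chords are not assumed. They have to be derived from the continuity of the optimal maps.

Three cases are not settled here. We do not know whether Theorem \ref{THM2} holds in the plane for non-constant densities; Steps 3 and 4 of its proof use a third dimension. For a non-uniform target with cavities and a non-convex source, we do not classify the pairs for which the optimal maps are continuous but their inverses are not. Finally, we do not know whether all the optimal maps from a uniform homoeoid onto one of smaller ratio are continuous.

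\end{document}
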